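# The Quantum Advantage in Decentralised Estimation with Symmetric, Threshold and Monotone Aggregators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande and Kulkarni considered two agents with binary observations, whose binary actions are aggregated into an estimate of a hidden bit. They showed that entanglement can help when the aggregator is XOR and cannot when it is OR. We ask which aggregators of $n$ agents admit a quantum advantage for some prior, with observations and actions still binary. We answer this completely for aggregators that are symmetric, are threshold functions, or depend on at most three agents. Up to relabelling and idle agents, all but six of these admit an advantage, and the six gain nothing even from no-signalling strategies. In particular, OR admits an advantage from three agents onwards. The advantage can be exponential. For every $\epsilon>0$, large $n$ and suitable observation laws, an entangled team using AND detects the hidden bit with probability bounded away from zero and raises no false alarms. A classical team that raises none has detection probability at most $2^{-(1-\epsilon)n}$, whichever monotone aggregator it uses. It follows that, up to the same equivalence, only finitely many monotone aggregators admit no quantum advantage.

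## I. Introduction

Entanglement lets agents who cannot communicate correlate their actions in ways that common randomness does not allow. Deshpande and Kulkarni [1] showed that this can lower the cost of decentralised estimation. In their problem each of two agents observes a bit and chooses a bit, and a fixed *aggregator* $f$ turns the two choices into an estimate of a hidden state. In [2] they asked which aggregators admit such an advantage, and settled the two-agent case within a classification of 256 cost structures. The XOR aggregator poses a *coordination dilemma* and admits an advantage. The OR aggregator admits none, even with no-signalling strategies.

The usual fusion rules of distributed detection [3] are OR, AND and weighted votes. These are monotone, so no two agents face the coordination dilemma once the actions of the others are fixed. One might therefore expect entanglement to be useless for all of them. In this paper we keep the model of [2], with its binary observations and arbitrary prior, and let the number of agents grow.

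We find that the two-agent OR is one of a few small exceptions. Every symmetric or threshold aggregator that depends on four or more agents admits a quantum advantage. Among aggregators that depend on exactly three agents, the exceptions are a veto rule, the test for unanimity and the multiplexer (Theorem V.1). For AND, the ratio of quantum to classical detection probability at zero false alarm can be $2^{(1-\epsilon)n}$, and this exponent is optimal (Theorem V.2). Finally, all but finitely many monotone aggregators admit an advantage, and so do almost all Boolean functions (Theorem V.3). We do not obtain a classification of all Boolean functions.

Two features separate this question from the search for a Bell violation. The cost sees only one Boolean function of the actions, so the marginals used in most Bell inequalities are unavailable. Moreover, an advantage for a restriction of $f$ does not automatically give one for $f$, because a classical team may use any other restriction.

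Earlier work treats particular aggregators or small teams. Parity leads to the full-correlation inequalities of Mermin [4] and of Werner and Wolf [5]. The unanimous Bell inequalities of Faleiro et al. [6] concern the event that all outcomes agree, which is one of the symmetric families classified here. Games that compare a Boolean function of the answers with one of the questions have been explored by computer for three and four players in [7], [8]. Baruah, Teli and Kulkarni [9] keep two agents and the CHSH cost and vary the information structure.

Our proofs borrow the CHSH inequality [10] and Hardy's strategy [11]. The treatment of unanimity is a monogamy argument in the spirit of Toner [12]. Storing a low-degree polynomial with exact zeros in a quantum amplitude is an idea from de Wolf's work on nondeterministic query complexity [13].

Section II defines the problem classes and gives an example. Section III introduces strategies and advantages, and Section IV records equivalences between classes. Section V states the results and eliminates the six exceptions. Sections VI and VII establish the advantages.

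## II. Problem Classes in Decentralised Estimation

### A. Notation

We write $[n]=\{1,\dots,n\}$, $\bar a=1-a$ for a bit $a$, and $|x|$ for the Hamming weight of $x$. A Boolean function is identified with the set on which it equals 1. The *diagonals* of the square $\{0,1\}^2$ are $\{00,11\}$ and $\{01,10\}$. A *restriction* of a function to a set $T$ of variables is obtained by fixing the variables outside $T$. We put
$$\Delta_jf=f|_{u_j=1}-f|_{u_j=0}.$$

### B. Team decision problems

The state of nature is $(\xi,\xi_W)\in\{0,1\}^n\times\{0,1\}$ and has an arbitrary joint law $\mathbb P$. Agent $i$ observes $\xi_i$ and chooses $u_i\in\{0,1\}$. Given an aggregator $f:\{0,1\}^n\to\{0,1\}$ and $\chi>0$, the cost is
$$\ell(u,0)=-(1-f(u)),\qquad \ell(u,1)=-\chi f(u).$$
For $n=2$ this is the estimation problem of [2].

### C. Problem classes

**Definition II.1.** The problem class of $f$ is the set of all instances $D=(f,\mathbb P,\chi)$.

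An aggregator is *symmetric* if it depends only on $|u|$, and *monotone* if it is nondecreasing in each action. It is a *threshold* aggregator if $f(u)=\mathbf 1[\sum_iw_iu_i\ge\theta]$ for some real $w_i$ and $\theta$. An agent on whose action $f$ does not depend is *idle*. Let $\mathrm{AND}_n(u)=u_1\cdots u_n$, let $\mathrm{EQ}_n$ be the indicator that all $n$ actions agree, and let
$$\mathrm{VETO}(u)=u_1(u_2\vee u_3),\qquad \mathrm{MUX}(u)=u_1u_2\vee\bar u_1u_3 .$$

### D. The three-agent AND: a motivating example

Take $f=\mathrm{AND}_3$ and $\chi=1$. Let $\xi$ be uniform on $\{011,101,110,000,111\}$, with $\xi_W=1$ exactly when $|\xi|=2$. Always estimating 1 is correct with probability $3/5$. By Lemma VI.2 below, no classical strategy does better, whereas three entangled qubits achieve $39/64$. The observations are thus worthless to a classical team and useful to an entangled one. Negating the actions and $\xi_W$ gives the same example for OR.

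## III. Decision Strategies and Advantages

### A. Decision strategies

A strategy is a conditional distribution $Q(u|x)$, where $x$ is the value of $\xi$.

1. A *deterministic* strategy $\gamma$ sets $u_i=\gamma_i(x_i)$. *Local*, or classical, strategies are mixtures of deterministic ones.
2. A *quantum* strategy has $Q(u|x)=\operatorname{Tr}\big(\rho\bigotimes_iP^{(i)}_{u_i}(x_i)\big)$, for a finite-dimensional state $\rho$ and local projective measurements.
3. A strategy is *no-signalling* if the law of the actions of any set of agents depends only on the observations of those agents.

Each class is contained in the next.

### B. Advantages

**Definition III.1.** The aggregator $f$ admits a *quantum advantage* if, in some instance of its class, a quantum strategy has strictly lower expected cost than every local strategy. A *no-signalling advantage* is defined in the same way.

The *response* of a strategy is the function $q(x)=\sum_uf(u)Q(u|x)$. A *pattern* of a function $h$ is a function $h\circ\gamma$, obtained by replacing each $u_i$ with one of $x_i,\bar x_i,0,1$. The responses of local strategies form the convex hull $L(f)$ of the patterns of $f$.

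**Proposition III.1.** *An aggregator $f$ admits a quantum (no-signalling) advantage if and only if some quantum (no-signalling) strategy has a response outside $L(f)$.*

*Proof.* The expected cost is $-\mathbb P(\xi_W=0)-\sum_xc(x)q(x)$, where $c(x)=\chi\mathbb P(x,1)-\mathbb P(x,0)$. Every nonzero real function $c$ arises in this way up to a positive factor: take $\chi=1$ and normalise its positive and negative parts. The claim now follows from the separating hyperplane theorem. ∎

## IV. Equivalences between Problem Classes

Two aggregators are *equivalent* if one can be obtained from the other by permuting agents, negating actions, negating the estimate, and adding or deleting idle agents. For example, $f$ is equivalent to its *dual* $1-f(\bar u)$, so AND is equivalent to OR. The following is proved in Appendix A.

**Proposition IV.1.** *Admitting a quantum advantage and admitting a no-signalling advantage are both invariant under equivalence.*

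## V. Main Results

**Theorem V.1.** *Let $f$ be symmetric, or a threshold aggregator, or dependent on at most three agents. The following are equivalent:*

1. *$f$ admits no quantum advantage.*
2. *$f$ admits no no-signalling advantage.*
3. *$f$ is equivalent to one of*
$$0,\quad u_1,\quad \mathrm{AND}_2,\quad \mathrm{MUX},\quad \mathrm{VETO},\quad \mathrm{EQ}_3. \tag{1}$$

Let $P_0$ and $P_1$ denote the laws of $\xi$ given $\xi_W=0$ and $\xi_W=1$. A response $q$ has *false alarm probability* $\mathbb E_{P_0}q$ and *detection probability* $\mathbb E_{P_1}q$.

**Theorem V.2.** *For every $\epsilon\in(0,1)$ there are $\kappa>0$ and $n_0$ such that, for each $n\ge n_0$, some laws $P_0,P_1$ on $\{0,1\}^n$ have the following properties.*

1. *With aggregator $\mathrm{AND}_n$, a quantum strategy using one qubit per agent has false alarm probability zero and detection probability at least $\kappa$.*
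2. *With any monotone aggregator, every local strategy with false alarm probability zero has detection probability at most $2^{-(1-\epsilon)n}$.*

The exponent cannot exceed $n$ asymptotically. Indeed, property 1 implies that some point outside the support of $P_0$ has $P_1$-mass at least $\kappa2^{-n}$, and every single point is a pattern of $\mathrm{AND}_n$.

**Theorem V.3.**

1. *Up to equivalence, only finitely many monotone aggregators admit no quantum advantage.*
2. *For $n\ge3$, the fraction of all aggregators of $n$ agents that admit no quantum advantage is at most $4^n(15/16)^{2^{n-3}}$.*

In Theorem V.1, the implication $2\Rightarrow1$ is immediate. The rest of this section proves $3\Rightarrow2$, and Section VI proves $1\Rightarrow3$. In the three subsections below, $Q$ is a no-signalling strategy with response $q$, and we show that $q\in L(f)$.

### A. Elimination of MUX and the smaller aggregators

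The common randomness will be a uniform point $\omega\in[0,1]$.

**Lemma V.4.** *Let $A_0,A_1$ be intervals of lengths $p_0,p_1$ placed at opposite ends of $[0,1]$. Let $\mu_0,\mu_1$ be nonnegative measures of masses $p_0,p_1$ on a finite set $\Omega$, such that*
$$\mu_0(B)+\mu_1(\Omega\setminus B)\le1\quad\text{for all }B\subseteq\Omega. \tag{2}$$
*Then there is a step function $Y:[0,1]\to\Omega$ with $\Pr[\omega\in A_i,\ Y(\omega)=y]=\mu_i(y)$ for all $i$ and $y$.*

*Proof.* By (2), $\sum_y\max(\mu_0(y),\mu_1(y))\le1$. Hence $\min(\mu_0,\mu_1)$ has mass at least $\max(0,p_0+p_1-1)$, which is the length of $A_0\cap A_1$. Choose a measure $\nu\le\min(\mu_0,\mu_1)$ of exactly this mass. Distribute $Y$ according to $\nu$ on $A_0\cap A_1$, according to $\mu_i-\nu$ on the rest of $A_i$, and arbitrarily elsewhere. ∎

**Proposition V.5.** *The aggregators $0$, $u_1$, $\mathrm{AND}_2$ and $\mathrm{MUX}$ admit no no-signalling advantage.*

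*Proof.* The first two are trivial. Put $p_i=Q(u_1=1|x_1=i)$ and let agent 1 play $\mathbf 1[\omega\in A_{x_1}]$. Fix $x_2$ and set $\mu_i(y)=Q(u_1=1,u_2=y|i,x_2)$. Both measures are dominated by the law of $u_2$ given $x_2$, so (2) holds. Let agent 2 play the resulting $Y(\omega)$ on observing $x_2$.

This reproduces the probability of $u_1u_2=1$, which recovers the result of [2] for $\mathrm{AND}_2$. The complements of $A_0,A_1$ are also intervals at opposite ends. The same construction for agent 3 therefore reproduces the probability of $\bar u_1u_3=1$. The response for MUX is the sum of these two probabilities. ∎

### B. Elimination of VETO

Here the classical team need not preserve the marginals of agent 1.

**Proposition V.6.** *VETO admits no no-signalling advantage.*

*Proof.* Write $q_i(v)=q(i,v)$, where $i=x_1$ and $v=(x_2,x_3)$. For a diagonal $d$ let $q_i(d)=\sum_{v\in d}q_i(v)$. Define
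$$U_i=\min_{d,\,w}\{1,\ q_i(d),\ 1+q_i(w)-q_{\bar i}(w)\},\qquad K_i=1+\min_d\big(q_i(d)-q_{\bar i}(d)\big),$$
where $w$ ranges over the square, and put
$$p_i=\min\Big\{U_i,\ \frac{K_i+U_{\bar i}}2,\ \frac{2K_i+K_{\bar i}}3\Big\}. \tag{3}$$
Then
$$q_i(v)\le p_i\le U_i,\qquad 2p_i-p_{\bar i}\le K_i. \tag{4}$$
The first inequality uses no-signalling and is proved in Appendix B. The last follows, for the three possible values of $p_{\bar i}$ in turn, from $2p_i\le K_i+U_{\bar i}$, from $4p_i\le U_i+2K_i+K_{\bar i}$, and from $3p_i\le2K_i+K_{\bar i}$.

For a diagonal $d=\{v,w\}$, define measures on its three nonempty subsets by
$$\mu_i(\{v\})=p_i-q_i(w),\quad \mu_i(\{w\})=p_i-q_i(v),\quad \mu_i(d)=q_i(d)-p_i .$$
By (4), $\mu_i$ is nonnegative. Its mass is $p_i$, and the subsets containing a point $v$ have mass $q_i(v)$. The eight sums in (2) are of the forms
$$p_i,\qquad p_i-q_i(v)+q_{\bar i}(v),\qquad 2p_i-p_{\bar i}-q_i(d)+q_{\bar i}(d),$$
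and each is at most 1 by (4). Lemma V.4 thus gives a nonempty subset $Y_d(\omega)$ of each diagonal $d$, with the same intervals $A_0,A_1$ for both diagonals.

The nine subsets of the square that meet both diagonals are the four edges, the four triples and the square itself. All are patterns of $u_2\vee u_3$. Let agents 2 and 3 realise the pattern $\bigcup_dY_d(\omega)$, and let agent 1 play $\mathbf 1[\omega\in A_{x_1}]$. The response of this local strategy is $q$. ∎

### C. Elimination of $\mathrm{EQ}_3$

**Proposition V.7.** *$\mathrm{EQ}_3$ admits no no-signalling advantage.*

*Proof.* Form a graph on the six pairs (agent, observation), joining pairs that belong to different agents. Give an edge the length $\lambda$ equal to the probability that the two actions differ. This is well defined by no-signalling. Each $x\in\{0,1\}^3$ corresponds to a triangle, which obeys the triangle inequality and has perimeter $2(1-q(x))$.

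Every edge lies in one triangle with $|x|$ even and one with $|x|$ odd. Thus $q$ has the same sum $E$ over the two parity classes, and the total length of the graph is $2(4-E)$. We claim that
$$q(x)+q(\bar x)+q(x')\ge E-1\quad\text{for all }x,x'. \tag{5}$$

Removing the edges of the triangles $x$ and $\bar x$ leaves a hexagon $v_1\cdots v_6$. Inequality (5) says that the triangle $x'$ is no longer than this hexagon. The eight triangles are $v_1v_3v_5$, $v_2v_4v_6$ and the six triples of consecutive vertices. Each chord $v_{k-1}v_{k+1}$ is at most the sum of the two sides it spans, which proves the claim for the first two triangles. For $v_1v_2v_3$, the bound $\lambda(v_1v_3)\le\lambda(v_3v_5)+\lambda(v_5v_1)$ shows that its chord is at most the sum of the other four sides. The remaining triangles are alike, so (5) holds.

The patterns of $\mathrm{EQ}_3$ are the empty set, all pairs of points of opposite parity, the six faces $F$, and the cube. It suffices to find $a_F,a\ge0$ with
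$$\sum_Fa_F\mathbf 1_F+a\le q,\qquad \sum_Fa_F+3a\ge E-1. \tag{6}$$
Indeed, what remains of $q$ then has mass $E-2\sum_Fa_F-4a$ on each parity class. It is therefore a nonnegative combination of pairs with that total weight. All the weights sum to at most 1, and the rest is assigned to the empty set.

By linear programming duality, (6) is solvable if $y\cdot q\ge E-1$ for every measure $y$ on the cube that has mass at least 3 and gives each face mass at least 1. We may assume that the mass is exactly 3. If it is larger, at most one of any two opposite faces has mass 1. Some point of the support then lies in no such face, and its mass can be lowered.

It remains to check the vertices of the resulting polytope. A vertex $y$ solves, on its support, a nonsingular square system. This system consists of the mass equation and some equations $y(\{x_i=1\})\in\{1,2\}$. Its determinant is that of a simplex on the vertices of a cube of dimension at most three, and equals $\pm1$ unless the support is a full parity class. There are thus two cases.

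*The vertex is integral.* Then $y$ consists of three points, possibly repeated, that meet every face. If two are antipodal, apply (5). Otherwise each point differs from the other two in exactly one coordinate. They are then three distinct points of one parity class, and $y\cdot q\ge E-1$ because $q\le1$ at the fourth.

*The support is a parity class.* Then any two of the four masses sum to 1 or 2, so the masses are $\frac32,\frac12,\frac12,\frac12$. Hence $y\cdot q=E/2+q(x)$ for some $x$. Taking $x'=x$ in (5) gives $2q(x)\ge E-2$, as required. ∎

## VI. Proof of Theorem V.1: Quantum Advantage in the Remaining Classes

### A. Two quantum strategies

For functions of two and three bits, define
$$\Lambda_2(g)=g(01)+g(10)+g(11)-g(00),$$
$$\Lambda_3(g)=g(011)+g(101)+g(110)-g(000)-g(111).$$
The first is the CHSH expression [10]. For Boolean $g$ we have $|\Lambda_2(g)|\le2$, unless $g=x_1\vee x_2$, for which $\Lambda_2(g)=3$. For affine $g$ we have $\Lambda_2(g)=2g(11)$. Let $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$.

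**Lemma VI.1** (Hardy's strategy [11]). *There is a two-qubit strategy with $Q(11|01)=0$ and $Q(11|11)=\frac1{12}$, for which $e(x)=Q(u_1\ne u_2|x)$ satisfies $\Lambda_2(e)=\frac{13}6$.*

*Proof.* Share $(|10\rangle-|00\rangle-|11\rangle)/\sqrt3$. On observing 0, an agent measures in the computational basis and plays the outcome. On observing 1, it measures in the basis $|\pm\rangle$. Agent 1 then plays 1 on $|-\rangle$, and agent 2 plays 1 on $|+\rangle$. The values of $12\,Q(u|x)$ are as follows.

| | $u=00$ | $u=01$ | $u=10$ | $u=11$ |
|---|---|---|---|---|
| $x=00$ | 4 | 0 | 4 | 4 |
| $x=01$ | 2 | 2 | 8 | 0 |
| $x=10$ | 0 | 2 | 8 | 2 |
| $x=11$ | 1 | 1 | 9 | 1 |

Thus $\Lambda_2(e)=3\cdot\frac56-\frac13=\frac{13}6$. ∎

**Lemma VI.2.** *Every pattern $g$ of $\mathrm{AND}_3$ has $|\Lambda_3(g)|\le1$, and some three-qubit strategy has a response with $\Lambda_3(q)=\frac{67}{64}$.*

*Proof.* The nonzero patterns are the subcubes. Points of weights $0,1,2,3$ give the values $-1,0,1,-1$. Edges give $-1$, $1$ or $0$, faces give $0$ or $1$, and the cube gives $1$.

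Share the state with amplitudes $4,2,-1,-1$, divided by $\sqrt{32}$, on each basis string of weight $0,1,2,3$ respectively. An agent observing 1 measures in the computational basis and plays 1 on $|0\rangle$. An agent observing 0 measures in the basis $|\pm\rangle$ and plays 1 on $|+\rangle$. Then
$$q(111)=\frac{4^2}{32}=\frac12,\qquad q(011)=\frac{(4+2)^2}{2\cdot32}=\frac9{16},\qquad q(000)=\frac{(4+6-3-1)^2}{8\cdot32}=\frac9{64}.$$
By symmetry, $\Lambda_3(q)=\frac{27}{16}-\frac12-\frac9{64}=\frac{67}{64}$. ∎

### B. Embedding the strategies in a larger team

The next two lemmas control what a classical team can do with its other agents.

**Lemma VI.3.** *Let $h$ be $f$ or some $\Delta_jf$, and let $T$ be a set of variables of $h$. Then $f$ admits a quantum advantage in either of the following cases.*

1. *$|T|=2$; every restriction of $h$ to $T$ is affine or is, up to sign, the indicator of a set of size other than three; and some restriction is, up to sign, the indicator of a diagonal.*
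2. *$|T|=3$, $h\ne0$, and every restriction of $h$ to $T$ is nonzero at no more than one point.*

*Proof.* Given a response $q$, let $\tilde q$ be $q$ or $\Delta_jq$, according to the choice of $h$, with the remaining observations outside $T$ set to 0. If $q$ is deterministic, then $\tilde q$ is zero or is, up to sign, a pattern of a restriction of $h$ to $T$. Since $h$ takes values in $\{0,\pm1\}$, we get $|\Lambda_2(\tilde q)|\le2$ in case 1 and $|\Lambda_3(\tilde q)|\le1$ in case 2. These bounds extend to $L(f)$.

Now let agent $j$, if there is one, play its observation. Let the other agents outside $T$ play constants that select a diagonal restriction in case 1, or a nonzero restriction in case 2. The agents in $T$ use Lemma VI.1 or Lemma VI.2, negating their actions where needed. This gives $|\Lambda_2(\tilde q)|=\frac{13}6$ or $|\Lambda_3(\tilde q)|=\frac{67}{64}$, and Proposition III.1 applies. ∎

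**Lemma VI.4.** *Let $T$ be a pair of agents, and let $f_z$ be the restriction of $f$ to $T$ when the others play $z$. Call a deterministic strategy $\gamma$ of the others* faithful *if $f_{\gamma(z)}=f_z$ whenever $f_z$ is constant. Suppose that only the identity is faithful, and that $f_y-f_{y'}$ is XOR for some $y,y'$. Then $f$ admits a quantum advantage.*

*Proof.* The function
$$\Lambda(q)=\Lambda_2\big(q(\cdot,y)-q(\cdot,y')\big)-2\sum_{z:\,f_z\text{ constant}}\ \sum_{x\in\{0,1\}^2}|q(x,z)-f_z|$$
is affine on $[0,1]$-valued responses. It equals $\frac{13}6$ when $T$ uses Lemma VI.1 and the others play their observations.

Consider a deterministic strategy. The first term is at most 4, so $\Lambda\le2$ unless the double sum vanishes. If an agent in $T$ plays a constant, the argument of $\Lambda_2$ is affine, and again $\Lambda\le2$. Otherwise the agents in $T$ reach all four action pairs, and a vanishing double sum makes the strategy of the others faithful. The argument of $\Lambda_2$ is then a pattern of XOR. Hence $\Lambda\le2$ on $L(f)$. ∎

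### C. Symmetric aggregators

**Proposition VI.5.** *A symmetric aggregator that is not equivalent to one in (1) admits a quantum advantage.*

*Proof.* Write $f(u)=F_{|u|}$. We may assume that $n\ge2$ and that the word $F=F_0\cdots F_n$ is not constant. Restrictions of $f$ correspond to blocks of consecutive letters. Reversing or complementing $F$ gives an equivalent aggregator.

*Case 1: up to reversal and complementation, $F$ contains 0010.* Set the observations of agents $4,\dots,n$ to 0 and consider
$$\Lambda(q)=\Lambda_2(q(\cdot,1))-q(11,0)-q(01,0),$$
where the last argument is $x_3$. Let agents $4,\dots,n$ select the block 0010, so that the estimate is $u_1u_2$ when $u_3=0$ and $u_1\oplus u_2$ when $u_3=1$. If agent 3 plays its observation and agents 1 and 2 use Lemma VI.1, then $\Lambda=\frac{13}6-\frac1{12}>2$.

A pattern $g$ can have $\Lambda(g)>2$ only if $g(\cdot,1)=x_1\vee x_2$. In that case $(u_1,u_2)=x\oplus\sigma$, where $\sigma$ is the unique zero of a symmetric function of two bits. So $\sigma$ is 00 or 11. Reading $F$ backwards if $\sigma=11$, we have
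$$g(x,1)=F_{k+|x|},\qquad g(x,0)=F_{k+s+|x|},$$
with $F_kF_{k+1}F_{k+2}=011$ and $s\in\{-1,0,1\}$. If $s\le0$ then $g(11,0)=1$, and if $s=1$ then $g(01,0)=1$. Thus $\Lambda\le2$ on $L(f)$.

*Case 2: Case 1 fails, and $F$ contains 010 or 101.* Such a block can only be extended by alternating letters, so $f$ is parity or its negation. Lemma VI.3(1) applies with $h=f$.

*Case 3: $F$ contains neither 010 nor 101, but contains 0011 or 1100.* The symmetric function $h=\Delta_nf$ has letters $F_{k+1}-F_k$. Its nonzero letters alternate in sign and are never adjacent. Up to sign, its blocks of length three are therefore among
$$(0,0,0),\quad(1,0,0),\quad(0,0,1),\quad(1,0,-1),\quad(0,1,0).$$
The fourth is affine. The fifth is a diagonal, and it occurs. Lemma VI.3(1) applies.

*Case 4: none of these blocks occurs.* Every interior run of $F$ has length at least two, and no two adjacent runs both have length at least two. Hence $f$ is equivalent to $\mathrm{AND}_n$, or to $\mathrm{EQ}_n$ with $n\ge3$. Lemma VI.3(2), with $h=f$, covers $\mathrm{AND}_n$ for $n\ge3$ and $\mathrm{EQ}_n$ for $n\ge4$. The other two are in (1). ∎

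### D. Aggregators of three agents

**Proposition VI.6.** *An aggregator that depends on at most three agents and is not equivalent to one in (1) admits a quantum advantage.*

*Proof.* We may assume that $f$ is a subset of $\{0,1\}^3$ with at most four points. If it meets some face in exactly a diagonal, it has at most two points in the opposite face, and Lemma VI.3(1) applies. The table lists all orbits of such subsets under the symmetries of the cube. Orbit sizes are in brackets, and those in row $k$ sum to $\binom8k$.

| $k$ | Meets some face in exactly a diagonal | Does not |
|---|---|---|
| 0 | | $0$ [1] |
| 1 | | $\mathrm{AND}_3$ [8] |
| 2 | $\{010,100\}$ [12] | $\mathrm{AND}_2$ [12], $\mathrm{EQ}_3$ [4] |
| 3 | $\{010,100,001\}$ [8], $\{010,100,101\}$ [24] | VETO [24] |
| 4 | $u_1\oplus u_2$ [6], $u_1\oplus u_2\oplus u_3$ [2], $u_1\oplus u_2u_3$ [24] | $u_1$ [6], MUX [24], majority [8] |

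The last column consists of the list (1), $\mathrm{AND}_3$ and majority. The latter two are covered by Proposition VI.5. ∎

### E. Threshold aggregators

**Proposition VI.7.** *A threshold aggregator that depends on at least four agents admits a quantum advantage.*

*Proof.* We may assume that no agent is idle and that $w_1\ge\dots\ge w_n>0$. Note that $\Delta_jf$ is the indicator of
$$\theta-w_j\le\sum_{i\ne j}w_iu_i<\theta. \tag{7}$$

Suppose first that some restriction to three agents $a<b<c$ is majority. Since $w_a,w_b\ge w_c$, no restriction of $\Delta_cf$ to $\{a,b\}$ contains two adjacent points, by (7). One such restriction is XOR, so Lemma VI.3(1) applies.

Assume from now on that no restriction is the majority of three agents. Let $\mathcal A$ be the nonempty set $\Delta_nf$. By (7), the weighted sums of any two points of $\mathcal A$ differ by less than $w_n$, so distinct points are incomparable. If two points differed in exactly two coordinates, the corresponding restriction of $f$ to those two agents and agent $n$ would be majority. Distinct points of $\mathcal A$ therefore differ in at least three coordinates.

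Take $T=\{1,b,c\}$, where $(b,c)=(2,3)$ if $n=4$ and $(b,c)=(3,4)$ if $n\ge5$. Lemma VI.3(2) applies to $\Delta_nf$ unless two points of $\mathcal A$ differ exactly on $T$. Suppose that they do. On $T$ they must be 100 and 011, since the other antipodal pairs have weighted sums differing by at least $w_n$. Let $\tau$ be the threshold left after subtracting the contribution of their common coordinates. Then
$$w_1<\tau\le w_1+w_n,\qquad w_b+w_c<\tau\le w_b+w_c+w_n. \tag{8}$$

Suppose that $n\ge5$. Passing to the dual preserves the weights and the absence of majority restrictions, and complements the points of $\mathcal A$. We may thus assume that both points have $u_2=0$. Keep the agents outside $\{1,2,3,4,n\}$ at their common values. If $w_2+w_4\ge\tau$, then setting $u_3=u_n=0$ leaves the majority of agents $1,2,4$, by (8). If $w_2+w_4<\tau$, then setting $u_1=0$ and $u_4=1$ leaves the majority of agents $2,3,n$. Both contradict our assumption.

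So $n=4$, and (8) determines $f$. Its restrictions to $\{3,4\}$, indexed by $(u_1,u_2)$, are
$$f_{00}=0,\qquad f_{01}=u_3u_4,\qquad f_{10}=u_3\vee u_4,\qquad f_{11}=1.$$
A faithful strategy fixes 00 and 11, so it is the identity. Since $f_{10}-f_{01}$ is XOR, Lemma VI.4 applies. ∎

Propositions VI.5–VI.7 complete the proof of Theorem V.1. At most three entangled qubits were used in each case.

## VII. Proofs of Theorems V.2 and V.3: Large Teams

### A. Proof of Theorem V.2

Let $H$ be the binary entropy. Fix an integer $r>2/\epsilon$, and then $\delta\in(0,\frac1{4r})$ so small that
$$\tfrac1r+H(2r\delta)-H(\tfrac12-r\delta)<-(1-\epsilon). \tag{9}$$
Let $m$ be the largest even integer not exceeding $n/r$, and form $r$ disjoint blocks of $m$ agents. Fewer than $2r$ agents remain. They always observe 0, and play 1 in the quantum strategy, so we omit them from the notation.

Let $s_k(x)$ be the sum of $(-1)^{x_j}$ over block $k$. Put $t=\lceil\delta m\rceil$, $d=r(r-1)$ and
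$$v(x)=\prod_{1\le k<l\le r}\frac{s_k(x)^2-s_l(x)^2}{m^2}.$$
For large $n$ we have $2rt\le m/2$. Let $P_0$ and $P_1$ be uniform on
$$X_0=\{x:v(x)=0\},\qquad X_1=\{x:s_k(x)=2kt\text{ for all }k\}.$$

*1) The quantum strategy.* Expand $v(x)=\sum_S\hat v(S)\prod_{j\in S}(-1)^{x_j}$. The polynomial $v$ is a signed sum of $2^{d/2}$ products, each of $d$ factors $s_k/m$. Such a product is the expectation of $(-1)^{x_{j_1}+\dots+x_{j_d}}$ over independent indices, each uniform in a block.

Its coefficient at $S$ is the probability that $S$ is the set of indices drawn an odd number of times. These probabilities sum to 1, vanish for $|S|>d$, and are at most $(d/m)^{|S|}$. Hence
$$\sum_S|\hat v(S)|\le2^{d/2},\qquad |\hat v(S)|\,m^{|S|}\le2^{d/2}d^d,$$
and so $Z:=\sum_S\hat v(S)^2m^{|S|}\le(2d)^d$.

Define the unit vectors
$$|\psi\rangle=\frac1{\sqrt Z}\sum_S\hat v(S)\,m^{|S|/2}\,|\mathbf 1_S\rangle,\qquad |\phi_b\rangle=\frac{|0\rangle+(-1)^bm^{-1/2}|1\rangle}{\sqrt{1+1/m}}.$$
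The agents share $|\psi\rangle$. An agent observing $b$ measures the projector onto $|\phi_b\rangle$ and plays its eigenvalue. The response for AND is
$$q(x)=\Big|\Big(\bigotimes_j\langle\phi_{x_j}|\Big)|\psi\rangle\Big|^2=\frac{v(x)^2}{Z\,(1+1/m)^{rm}}.$$
This vanishes on $X_0$. On $X_1$ we have $|v|\ge(2\delta)^d$, and therefore
$$q\ge\kappa:=(2\delta)^{2d}(2d)^{-d}e^{-r}.$$

*2) The classical bound.* A local strategy with no false alarms is a mixture of patterns that vanish on $X_0$. Let $g$ be such a pattern of a monotone aggregator. There is a point $x^*$ such that changing any $x_j$ to $x_j^*$ never decreases $g$. If $x\in X_1$ and $g(x)=1$, then $g=1$ on the whole subcube spanned by $x$ and $x^*$.

Suppose that $x$ and $x^*$ differ in at least $2rt$ places of block $k$. On this subcube, $s_k$ takes all even values in an interval of length at least $4rt$ that contains $2kt$. It therefore takes one of the values $\pm2rt$. If this happened in two blocks, the subcube would meet $X_0$. So $x$ and $x^*$ differ in fewer than $2rt$ places in every block but at most one.

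The standard entropy bounds for binomial coefficients now give
$$|\{x\in X_1:g(x)=1\}|\le r\,2^{m+(r-1)mH(2rt/m)},\qquad |X_1|\ge\frac{2^{rmH(1/2-rt/m)}}{(m+1)^r}.$$
By (9), the ratio of the two is at most $2^{-(1-\epsilon)n}$ for all large $n$. ∎

### B. Proof of Theorem V.3

*1)* Apply Theorem V.2 with $\epsilon=\frac12$, and fix $N\ge n_0$ with $2^{-N/2}<\kappa$. Suppose that a monotone $f$ has $\mathrm{AND}_N$ as a restriction. Give those $N$ agents the laws $P_0,P_1$ and let the others observe 0. A quantum strategy for $f$ then has no false alarms and detection probability at least $\kappa$.

On these observations, each pattern of $f$ is a pattern of a monotone aggregator of $N$ agents. No mixture of patterns can therefore have the same response, and $f$ admits a quantum advantage. The same conclusion holds if the dual of $f$ has $\mathrm{AND}_N$ as a restriction.

Call a minimal set of agents that can force $f=1$ a *minterm*, and a minimal set that can force $f=0$ a *maxterm*. If a nonconstant monotone $f$ admits no advantage, all its minterms and maxterms thus have size less than $N$. The minterms are the minimal sets that meet every maxterm. Each can be built in fewer than $N$ steps, by repeatedly adding an element of the first maxterm not yet met. There are hence at most $N^N$ minterms, and $f$ depends on at most $N^{N+1}$ agents.

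*2)* Choose $f$ uniformly at random and take $T=\{1,2\}$ in Lemma VI.4. The $2^{n-2}$ restrictions $f_z$ are independent and uniform on 16 functions. Both XOR and 0 occur among them, except with probability at most $2(15/16)^{2^{n-2}}$.

If $\gamma$ is not the identity, then $\gamma_i(b)=\bar b$ for some $i$ and $b$. So $\gamma$ maps the half-cube $\{z_i=b\}$ into its complement. Condition on the restrictions indexed by the complement. Each $z$ in the half-cube then independently has probability at least $1/16$ that $f_z$ is a constant different from $f_{\gamma(z)}$. Thus $\gamma$ is faithful with probability at most $(15/16)^{2^{n-3}}$. A union bound over the $4^{n-2}-1$ choices of $\gamma$ finishes the proof. ∎

## VIII. Conclusion

With binary observations, the absence of a quantum advantage for OR is special to two agents. Among symmetric, threshold and three-agent aggregators, only the six in (1) admit no advantage, and a no-signalling advantage always comes with a quantum one. For large teams the advantage of AND can be exponential, although fixing all but two actions never produces the coordination dilemma of [2].

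We have not identified the finite list of monotone exceptions, and we do not know whether the exceptions among all Boolean functions are finite in number. Our priors also allow the observations to be dependent given $\xi_W$. The corresponding classification for conditionally independent observations is not addressed here.

## References

[1] S. A. Deshpande and A. A. Kulkarni, "The quantum advantage in decentralized control," arXiv:2207.12075, 2022.

[2] S. A. Deshpande and A. A. Kulkarni, "The quantum advantage in binary teams and the coordination dilemma: Part I," arXiv:2307.01762, 2023.

[3] R. R. Tenney and N. R. Sandell, "Detection with distributed sensors," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 17, pp. 501–510, 1981.

[4] N. D. Mermin, "Extreme quantum entanglement in a superposition of macroscopically distinct states," *Phys. Rev. Lett.*, vol. 65, pp. 1838–1840, 1990.

[5] R. F. Werner and M. M. Wolf, "All multipartite Bell correlation inequalities for two dichotomic observables per site," *Phys. Rev. A*, vol. 64, 032112, 2001.

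[6] R. Faleiro, F. Hirsch, E. Zambrini Cruzeiro, and N. Gisin, "Bell inequalities from outcome equalities," arXiv:2603.17030, 2026.

[7] H. Jaffali and F. Holweck, "Two new non-equivalent three-qubit CHSH games," arXiv:2312.00578, 2023.

[8] J. Jusseau, H. Jaffali, and F. Holweck, "Four-qubit CHSH games," arXiv:2411.15536, 2024.

[9] D. Baruah, S. Teli, and A. A. Kulkarni, "Nonlocal teams and information structures," arXiv:2606.08645, 2026.

[10] J. F. Clauser, M. A. Horne, A. Shimony, and R. A. Holt, "Proposed experiment to test local hidden-variable theories," *Phys. Rev. Lett.*, vol. 23, pp. 880–884, 1969.

[11] L. Hardy, "Nonlocality for two particles without inequalities for almost all entangled states," *Phys. Rev. Lett.*, vol. 71, pp. 1665–1668, 1993.

[12] B. Toner, "Monogamy of non-local quantum correlations," *Proc. R. Soc. A*, vol. 465, pp. 59–69, 2009.

[13] R. de Wolf, "Nondeterministic quantum query and communication complexities," *SIAM J. Comput.*, vol. 32, pp. 681–699, 2003.

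## Appendix

### A. Proof of Proposition IV.1

Consider the set of responses of any one of the three classes of strategies. Negating an action leaves this set unchanged. Permuting agents permutes the arguments of $q$, and negating the estimate replaces $q$ by $1-q$. Adding an idle agent replaces $q$ by $(x,x_{n+1})\mapsto q(x)$, because the marginal strategy of the other agents belongs to the same class and does not depend on $x_{n+1}$. In each case one injective map acts on all three sets of responses, so the claim follows from Proposition III.1. ∎

### B. The lower bound in (4)

By symmetry it suffices to show $q_0(v)\le p_0$ for each $v$. Put
$$\sigma_i(u_2,u_3|w)=Q(1,u_2,u_3|i,w),$$
and let $\sigma$ be the marginal strategy of agents 2 and 3. Both $\sigma_i$ and $\sigma-\sigma_i$ are nonnegative multiples of two-agent no-signalling strategies. Inequalities between linear functionals below hold on all such multiples, and the functional $\mathbf 1$ denotes total mass.

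If $0\le Z\le\mathbf 1$, then $Z(\sigma_1)-Z(\sigma_0)\le Z(\sigma-\sigma_0)\le1-\mathbf 1(\sigma_0)$. Hence
$$1+Z(\sigma_0)-Z(\sigma_1)\ge\mathbf 1(\sigma_0)\ge q_0(v). \tag{10}$$

Let $R_w$ be the probability of $u_2\vee u_3=1$ at the observation $w$, and let $R_d=\sum_{w\in d}R_w$. Thus $q_i(w)=R_w(\sigma_i)$. We have $R_w\le R_d$ for every point $w$ and diagonal $d$. For $w\notin d$ this follows from the union bound and no-signalling, since each coordinate of $w$ is shared with a different point of $d$.

It follows that $\frac12R_d\le R_{d'}\le2R_d$ for any diagonals $d,d'$. Therefore all of
$$0,\qquad R_w,\qquad \tfrac12R_d,\qquad \tfrac12(R_d-R_w),\qquad \tfrac13(2R_d-R_{d'})$$
lie between $0$ and $\mathbf 1$.

Expand the minima in (3). Every resulting term is the left side of (10) for one of these functionals, with three exceptions:
$$q_0(d),\qquad \tfrac12\big(1+q_0(d)\big),\qquad \tfrac12\big(1+q_0(d)-q_1(d)+q_1(d')\big)\quad(d'\ne d).$$
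The first two are at least $q_0(v)$, because $R_v\le R_d$ and $q_0(v)\le1$. For the third we need
$$(2R_v-R_d)(\sigma_0)+(R_d-R_{d'})(\sigma_1)\le1.$$
It suffices to find $0\le Z\le\mathbf 1$ with $2R_v-R_d\le Z$ and $R_d-R_{d'}\le\mathbf 1-Z$, since the left side is then at most $Z(\sigma)+(\mathbf 1-Z)(\sigma)=1$.

If $d=\{v,\bar v\}$, take $Z=\mathbf 1-R_{\bar v}$. The two requirements reduce to $R_v\le\mathbf 1$ and $R_v\le R_{d'}$.

Otherwise $v\in d'$. Let $b,c$ denote the actions of agents 2 and 3 at the observations in $v$, and let $b',c'$ denote their actions at the opposite observations. A product such as $b\bar c'$ stands for the probability that it equals 1. No-signalling justifies the use of $b+\bar b=b'+\bar b'=1$ inside such products, and likewise for $c$. We have
$$R_v=\mathbf 1-\bar b\bar c,\qquad R_d=2\cdot\mathbf 1-\bar b\bar c'-\bar b'\bar c,\qquad R_{d'}=2\cdot\mathbf 1-\bar b\bar c-\bar b'\bar c'.$$
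Take $Z=b\bar c+\bar b\bar c'$, so that $0\le Z\le b+\bar b=\mathbf 1$. Then
$$Z-(2R_v-R_d)=b'\bar c+\bar b\bar c\ge0,\qquad \mathbf 1-Z-(R_d-R_{d'})=b'c+\bar b'c'\ge0.$$
Every term in (3) is thus at least $q_0(v)$. ∎
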